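\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jo}{J_{\mathrm{opt}}}
\newcommand{\Jl}{J_{\mathrm{low}}}
\newcommand{\dist}{\operatorname{dist}}

\title{Implicit and explicit communication at every vector length and every rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grover and Sahai extended Witsenhausen's Gaussian counterexample by joining the two controllers with a noiseless channel of fixed rate $R$. They found the optimal cost within a factor of $64$ in the limit of infinite vector length. They left open whether a guarantee uniform in $R$ holds for the scalar problem.

We determine the optimal cost within a factor of $50$ for every vector length, including the scalar case, and for all rates, control weights and initial variances. The main tool is a lower bound that captures a logarithmic penalty for reusing bin indices.

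Two limits allow sharper statements. At infinite length the factor drops to $1+1.15\cdot 2^{-2R}$. At each fixed length we find the cost within a factor $1+o(1)$ as $R\to\infty$, uniformly in the weight and the variance. The answer is a variational formula over random sphere packings.
\end{abstract}

\section{Introduction}

A controller that knows more than its partner can share its knowledge in two ways. It can send a message, or it can move the state to a place where the partner will recognize it. Witsenhausen's counterexample~\cite{Wit} isolates the second, implicit, way. How much does an explicit channel add to it?

Versions of the counterexample with a noisy external channel were studied by Shoarinejad \emph{et al.}~\cite{Sho} and Martins~\cite{Mar}. Grover and Sahai~\cite{GS} considered a noiseless channel of rate $R$. Their strategy quantizes the state and sends a bin index, as in Wyner--Ziv coding~\cite{WZ}. Their main theorem~\cite[Theorem 1]{GS} gives bounds on the optimal cost whose ratio is at most $64$ (numerically, $8$) when the vector length $m$ tends to infinity. For $m=1$, the ratio of their bounds is unbounded in $R$.

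More is known when there is no external channel. Grover, Park and Sahai~\cite{GPS} proved a factor of $100\xi^2$ at every length, where $\xi\ge1$ is the packing-covering ratio of a lattice. This gives $1600$ uniformly in $m$, and their numerical factor for $m=1$ is $8$. At infinite length a factor of $11$ was proved in~\cite{AIS}, and Grover, Wagner and Sahai~\cite{GWS} obtained $1.3$ numerically. Recent work determines when affine strategies are optimal~\cite{LL} and gives very accurate bounds for a scalar instance~\cite{OT}, again without an external channel. To our knowledge, no finite-length guarantee that is uniform in $R$ has appeared.

Why do the scalar bounds of~\cite{GS} drift apart? We show that the lower bound misses a factor that grows with the rate. Let $k^2$ be the control weight and $\sigma^2$ the initial variance, and normalize the noise variance to $1$. Then, up to absolute constants,
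\begin{equation}\label{eq:order}
\Jo\asymp\eps\,\min\Big\{\sigma^2,\ 1+\frac1m\ln\frac1\eps\Big\},
\qquad \eps=\frac{k^2}{1+k^2}\,2^{-2R}.
\end{equation}
There are precedents for such a loss in source coding, where the first controller cannot move the state. High-rate nested lattice codes were analyzed in~\cite{Ser,Liu}, and a gap that grows with the rate was found for these codes in~\cite{Liu}. Reani and Merhav~\cite{RM} derived lower bounds for scalar codes on finite alphabets, and they discuss earlier conjectures that periodic quantizers are best at high resolution. Our lower bounds apply to all strategies, including those that move the state.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:reuse} describes the binning strategy and proves a limit on index reuse. Section~\ref{sec:finite} contains the main result, a factor of $50$ for all $m,R,k,\sigma$. Section~\ref{sec:asym} reduces the infinite-length factor to $1+1.15\cdot2^{-2R}\le2.15$. Section~\ref{sec:high} gives the exact leading term of the cost for fixed $m$ and $R\to\infty$. Section~\ref{sec:disc} discusses what remains open.

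\section{Notation and problem statement}\label{sec:prob}

The initial state $X_0\sim\mathcal N(0,\sigma^2I_m)$ and the noise $Z\sim\mathcal N(0,I_m)$ are independent. The first controller moves the state to $X_1=f(X_0)$ and sends a message $W=w(X_0)\in\{1,\dots,M\}$. Here $M$ is any positive integer, and $R=\frac1m\log_2M$. The second controller sees $W$ and $Y=X_1+Z$, and applies $U_2=g(Y,W)$. For $k,\sigma>0$, the cost is
\[
J=k^2P+D,\qquad P=\tfrac1m\E|X_1-X_0|^2,\qquad D=\tfrac1m\E|X_1-U_2|^2 .
\]
Its infimum over Borel maps $f,w,g$ is $\Jo$. Our constructions may use shared randomness, since some realization of it does at least as well as the average. In lower bounds we consider only strategies of finite cost.

Throughout,
\[
\kappa=\frac{k^2}{1+k^2},\qquad \delta=2^{-2R}=M^{-2/m},\qquad \eps=\kappa\delta,\qquad L=\ln\frac1\eps,\qquad H(n)=\frac{\sigma^2n}{\sigma^2+n}.
\]
The Cauchy--Schwarz inequality gives
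\begin{equation}\label{eq:cs}
k^2a^2+b^2\ge\kappa(a+b)^2 .
\end{equation}
The costs of a strategy conditioned on $X_0=x$ are
\[
j(x)=\E\big|f(x)-g(f(x)+Z,w(x))\big|^2,\qquad c(x)=k^2|f(x)-x|^2+j(x),
\]
so that $\E c(X_0)=mJ$. We write $\varphi_\sigma$ for the density of $X_0$, $Q$ for the standard normal tail, and $V_m$ for the volume of the unit ball. A set is \emph{$p$-separated} if its distinct points are at distance at least $p$.

\section{Binning and the reuse of indices}\label{sec:reuse}

\subsection{The strategy}

Let $\mathcal C_1,\dots,\mathcal C_M\subset\mathbb R^m$ be $2r$-separated sets, called bins. The first controller selects $W$ and a point $C\in\mathcal C_W$, and sets
\[
X_1=C+\kappa(X_0-C).
\]
The second outputs the point of $\mathcal C_W$ at distance less than $r$ from $Y$. If there is none, it outputs $Y$. This combines the binning of~\cite{GS}, the decoder of~\cite{GPS}, and the sloped quantization of~\cite{LLH,AIS}.

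If $|Y-C|<r$, the output is $C$. In every case it is within $|Z|+r$ of $X_1$. Since $k^2(1-\kappa)^2+\kappa^2=\kappa$,
\begin{equation}\label{eq:bin}
mJ\le\kappa\,\E|X_0-C|^2+\E\big[(|Z|+r)^2;\ |Y-C|\ge r\big].
\end{equation}
When each bin is a single point, the second controller can simply output that point, and the last term is absent.

\subsection{How closely can an index be reused?}

The next lemma shows that every strategy resembles binning on the set where its cost is small. The proof is a two-point argument in the tradition of Ziv and Zakai~\cite{ZZ} and Le~Cam~\cite{LC}. Put $q(s)=2Q(s/2)$.

\begin{lemma}\label{lem:two}
Let $0<s_0<s_1$ and $4t<\min\{s_0^2q(s_0),s_1^2q(s_1)\}$. Suppose that $w(x)=w(x')$, that $c(x),c(x')\le t$, and that $|f(x)-f(x')|\le s_1$. Then
\[
|f(x)-f(x')|<s_0\qquad\text{and}\qquad |x-x'|\le2\sqrt{t/(\kappa q(s_0))}.
\]
\end{lemma}

\begin{IEEEproof}
Let $s=|f(x)-f(x')|$. The measure with density $\min\{\varphi_1(y-f(x)),\varphi_1(y-f(x'))\}$ has mass $q(s)$. In its $L^2$ space, apply the triangle inequality to the constants $f(x),f(x')$ and the function $g(\cdot,w(x))$. This gives
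\[
s\sqrt{q(s)}\le\sqrt{j(x)}+\sqrt{j(x')}\le2\sqrt t .
\]
The function $s^2q(s)$ is log-concave, so it exceeds $4t$ on all of $[s_0,s_1]$. Hence $s<s_0$ and $q(s)\ge q(s_0)$. Therefore
\[
|x-x'|\le|x-f(x)|+s+|x'-f(x')|
\le\frac{|x-f(x)|+\sqrt{j(x)}+|x'-f(x')|+\sqrt{j(x')}}{\sqrt{q(s_0)}} .
\]
By~\eqref{eq:cs}, the numerator is at most $2\sqrt{t/\kappa}$.
\end{IEEEproof}

\section{Finite-length, asymptotic and high-rate versions of the problem}

\subsection{Finite-length version}\label{sec:finite}

If $\eps\le1/800$, define $\rho$ and $N$ by
\[
Q(\rho)=8\eps,\qquad N=\frac{\rho^2}{m+2}.
\]
If $\eps>1/800$, put $N=0$.

\begin{theorem}\label{thm:main}
For all integers $m,M\ge1$ and all $k,\sigma>0$,
\[
\Jl\le\Jo\le50\,\Jl,\qquad\text{where}\quad \Jl=\eps\max\big\{H(1),\ \tfrac25H(N)\big\}.
\]
\end{theorem}

Formula~\eqref{eq:order} follows, because $H(n)\asymp\min\{\sigma^2,n\}$, and $\rho^2\asymp L$ when $\eps\le1/800$.

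\begin{IEEEproof}
For $\eps\le1/800$ we have $\rho\ge Q^{-1}(0.01)=2.326\ldots$. The function $x^2Q(x)$ decreases for $x\ge\sqrt2$, so
\begin{equation}\label{eq:rho}
8\eps\rho^2=\rho^2Q(\rho)<0.055 .
\end{equation}

\smallskip\noindent\textit{Lower bound}

Fix a strategy and let $S=\frac1m\E|X_1|^2$.

\textbf{A length-independent bound.} We first prove
\begin{equation}\label{eq:free}
J\ge\eps H(1).
\end{equation}
The argument refines the capacity bound of~\cite{GS} by rescaling the estimate, an idea from~\cite{GWS}.

View $X_0,X_1,U_2$ as vectors under the inner product $\frac1m\E\langle\cdot,\cdot\rangle$. If $X_1$ or $U_2$ is zero, then $\sqrt P+\sqrt D\ge\sigma$, and~\eqref{eq:cs} gives~\eqref{eq:free}. Otherwise let $\alpha$ be the angle between the lines spanned by $X_0$ and $U_2$. Let $\alpha_1$ and $\alpha_2$ be the angles that these two lines make with the line spanned by $X_1$. Then
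\[
\sigma\sin\alpha\le\sqrt P+\sqrt D,\qquad
\sqrt S\sin\alpha\le\sqrt S(\sin\alpha_1+\sin\alpha_2)\le\sqrt P+\sqrt D .
\]
A multiple of $U_2$ reproduces $X_0$ with distortion $\sigma^2\sin^2\alpha$. The Gaussian rate-distortion and capacity formulas thus give
\[
-\tfrac m2\ln\sin^2\alpha\le I(X_0;Y,W)\le\ln M+\tfrac m2\ln(1+S).
\]
Hence $\delta\le(1+S)\sin^2\alpha\le(\sigma^{-2}+1)(\sqrt P+\sqrt D)^2$. Now~\eqref{eq:cs} gives~\eqref{eq:free}.

\textbf{A volume bound.} For the rest of the lower bound let $\eps\le1/800$. Put $\beta=25/16$ and $F_y=\{x:|f(x)-y|\le\rho\}$. We claim that, for all $y\in\mathbb R^m$ and $t>0$,
\begin{equation}\label{eq:vol}
\operatorname{Vol}\{x\in F_y:c(x)\le t\}\le V_m(\beta t/\eps)^{m/2}.
\end{equation}

Suppose first that $t<16\eps\rho^2$. Take $s_0=0.9$ and $s_1=2\rho$ in Lemma~\ref{lem:two}. Its hypothesis holds because $q(s_0)>0.64=1/\beta$ and, by~\eqref{eq:rho},
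\[
4t<64\eps\rho^2=s_1^2q(s_1)<0.44<s_0^2q(s_0).
\]
So the points of the set in~\eqref{eq:vol} that carry a given message form a set of diameter at most $2\sqrt{\beta t/\kappa}$. By the isodiametric inequality, its volume is at most $V_m(\beta t/\kappa)^{m/2}$. Summing over the $M=\delta^{-m/2}$ messages gives~\eqref{eq:vol}.

Suppose next that $t\ge16\eps\rho^2$. Since $\eps\le k^2$, every point of the set satisfies $|x-y|\le\rho+\sqrt t/k\le\frac54\sqrt{t/\eps}$. This again gives~\eqref{eq:vol}.

\textbf{From volume to cost.} We may assume $S\le\sigma^2+P$. Indeed, let $aX_0$ be the orthogonal projection of $X_1$ on $X_0$, so that $S=\sigma^2+P+2(a-1)\sigma^2$. If $a>1$, regard $aX_0$ as the initial state and keep $X_1,W,U_2$. This lowers $P$, raises $\sigma$ and hence $H(N)$, and makes the new projection coefficient equal to $1$. It then suffices to prove the bound for the new problem.

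Let $Z'$ be independent of $X_0$ and uniform on the ball of radius $\rho$, and let $Y'=X_1+Z'$. (A hypothetical noise also appears in~\cite{GPS}, where it enters through a change of measure.) Each coordinate of $Z'$ has variance $N$. A ball has no larger second moment than a cube of the same volume, so $h(Z')\ge\frac m2\ln(12N)$. Therefore
\begin{equation}\label{eq:hlow}
h(X_0|Y')=h(X_0)-h(Y')+h(Z')\ge\frac m2\ln\frac{12N\sigma^2}{S+N}.
\end{equation}

Given $Y'=y$, the state $X_0$ lies in $F_y$. For $\tau>0$, integrating~\eqref{eq:vol} against $\tau e^{-\tau t}dt$ gives
\[
\int_{F_y}e^{-\tau c(x)}dx\le\Big(\frac{\pi\beta}{\tau\eps}\Big)^{m/2}.
\]
By Gibbs' inequality, $h(X_0|Y')\le\tau mJ+\frac m2\ln\frac{\pi\beta}{\tau\eps}$. Taking $\tau=1/(2J)$ and comparing with~\eqref{eq:hlow}, we get
\[
J\ge\frac{6}{\pi e\beta}\,\frac{\eps N\sigma^2}{S+N}\ge0.449\,\frac{\eps N\sigma^2}{\sigma^2+P+N}.
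\]
If $J<\frac25\eps H(N)$, then $P\le J/k^2\le\frac25H(N)\le\frac1{10}(\sigma^2+N)$. The last display would then give $J\ge\frac{0.449}{1.1}\eps H(N)>\frac25\eps H(N)$, a contradiction. Together with~\eqref{eq:free}, this proves $\Jo\ge\Jl$.

\smallskip\noindent\textit{Upper bound}

\textbf{Zero input.} Leaving the state alone and estimating it linearly gives $\Jo\le H(1)$.

\textbf{Quantization without reuse.} Appendix~\ref{app:quant} gives a quantizer with at most $M$ points and $\E|X_0-C|^2\le4m\sigma^2\delta$. Using its points as single-point bins,
\begin{equation}\label{eq:plain}
\Jo\le4\eps\sigma^2 .
\end{equation}

\textbf{Binning by random translates.} Assume $\eps<1/50$, and put
\[
\bar N=\max\{N,\tfrac52\},\quad \bar m=\max\{m+2,7\},\quad u=\bar N\bar m\ge17.5,\quad b=15\bar N,\quad r^2=3u=\frac{b\bar m}5 .
\]
We show that
\begin{equation}\label{eq:16}
\Jo\le16\,\eps\bar N .
\end{equation}

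The first step is to construct random $2r$-separated bins such that the point $C$ of their union nearest to $X_0$ satisfies
\begin{equation}\label{eq:mom}
\E|X_0-C|^{2i}\le(b\delta)^i\,\E|Z|^{2i},\qquad i=1,2,\dots
\end{equation}

For $m=1$, take $\mathcal C_w=U+2r(w/M+\mathbb Z)$ with $U$ uniform on $[0,2r]$. Then $X_0-C$ is uniform on $[-r/M,r/M]$. Its moment of order $2i$ is $(r^2\delta)^i/(2i+1)\le(r^2\delta/3)^i(2i-1)!!$. Since $r^2/3\le b$, this proves~\eqref{eq:mom}.

For $m\ge2$, start from a periodic $2r$-separated set with covering radius at most $\xi r$. For $m\le10$ use a scaled copy of the lattice $A_m^*$, whose ratio of covering radius to packing radius is $\xi=\sqrt{(m+2)/3}$~\cite[Ch.~4]{CS}. For $m>10$ lift a maximal $2r$-separated subset of a large flat torus, which gives $\xi=2$. In both cases $\xi^2\bar m\le5m$, that is, $\xi^2r^2\le mb$. Let the bins be $M$ independent uniform translates of this set.

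For $t\le\xi r$, shrink each Voronoi cell about its point by the factor $t/(\xi r)$. The shrunken cells show that one translate comes within $t$ of a given point with probability at least $(t/\xi r)^m$. Hence $\Pr(|X_0-C|>t)\le\exp(-M(t/\xi r)^m)$ for all $t\ge0$, and
\[
\E|X_0-C|^{2i}\le(mb\delta)^i\,\Gamma(1+2i/m).
\]
By log-convexity, $\Gamma(x+2/m)\le x^{2/m}\Gamma(x)\le x\Gamma(x)$ for $x\ge1$. Thus $\Gamma(1+2i/m)\le\prod_{l=0}^{i-1}(1+2l/m)=m^{-i}\E|Z|^{2i}$, which proves~\eqref{eq:mom}.

The second step is to bound the last term of~\eqref{eq:bin}. Write $V=\kappa(X_0-C)$ and $T=V+Z=Y-C$. Pairing $Z$ with $-Z$ shows that $\E[\langle V,Z\rangle;|T|\ge r]\ge0$. Since $|Z|^2=|T|^2-2\langle V,Z\rangle-|V|^2$, it follows that $\E[|Z|^2;|T|\ge r]\le\E[|T|^2;|T|\ge r]$. So, whenever $\theta r^2\ge1$,
\[
\E[(|Z|+r)^2;|T|\ge r]\le4\,\E[|T|^2;|T|\ge r]\le4r^2e^{-\theta r^2}\,\E e^{\theta|T|^2}.
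\]
Put $v=1+\eps b$ and $\theta=(1-e^{-2})/(2v)$, so that $\theta r^2\ge1.29u/v$. By~\eqref{eq:mom}, the moments of $|V|^2$ are at most those of $\eps b|Z|^2$. Expanding the exponential,
\[
\E e^{\theta|T|^2}=(1-2\theta)^{-m/2}\,\E e^{\theta|V|^2/(1-2\theta)}\le(1-2\theta v)^{-m/2}=e^m .
\]
We also have $m+\ln(12\bar m/m)\le\bar m+1\le0.46u$. For the first inequality, check $m\le4$ directly and use $\ln16.8<3$ for $m\ge5$. Thus, if $\theta r^2\ge1$,
\[
J\le15\eps\bar N+\bar N\exp(0.46u-1.29u/v).
\]
Both $\theta r^2\ge1$ and~\eqref{eq:16} now follow from
\begin{equation}\label{eq:num}
v\,(0.46+L/u)\le1.29 ,
\end{equation}
which we verify in two ranges.

If $1/800<\eps<1/50$, then $\bar N=\frac52$. The left side of~\eqref{eq:num} is at most $(1+37.5e^{-L})(0.46+L/17.5)$. This is convex in $L$, and it is below $1.2$ at both $L=\ln50$ and $L=\ln800$.

If $\eps\le1/800$, then $v-1\le\max\{37.5\eps,5\eps\rho^2\}<0.05$ by~\eqref{eq:rho}. Also $u\ge\rho^2$, so $8\eps\ge Q(\sqrt u)$. The inequality $Q(x)\ge e^{-x^2/2}/(\sqrt{2\pi}(x+1/x))$ gives
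\[
\frac Lu\le\frac12+\frac1u\ln\!\Big(8\sqrt{2\pi}\,(u^{1/2}+u^{-1/2})\Big)<0.76 ,
\]
because the middle expression decreases in $u$ and is below $0.757$ at $u=17.5$. Since $1.05\times1.22<1.29$, inequality~\eqref{eq:num} holds.

\smallskip\noindent\textit{Bounded ratios}

We use the inequality $\min\{a_1\sigma^2,a_2n\}\le(a_1+a_2)H(n)$.

\textit{Case 1}: $\eps\ge1/50$. Zero input gives $\Jo\le H(1)\le50\Jl$.

\textit{Case 2}: $\eps<1/50$ and $N\le\frac52$. By~\eqref{eq:plain} and~\eqref{eq:16}, $\Jo\le\eps\min\{4\sigma^2,40\}\le44\eps H(1)\le44\Jl$.

\textit{Case 3}: $\eps<1/50$ and $N>\frac52$. Similarly, $\Jo\le\eps\min\{4\sigma^2,16N\}\le20\eps H(N)\le50\Jl$.
\end{IEEEproof}

The theorem explains the divergence observed in~\cite{GS}. At $P=0$, the finite-length lower bound of~\cite[Theorem 2]{GS} equals $2^{-2R}$ times its value for $R=0$. Its infimum over $P$ therefore never exceeds $2^{-2R}$. By~\eqref{eq:order}, the true cost for $k=1$ and $\sigma^2\ge1+R$ has order $(1+R/m)2^{-2R}$. No better strategy could have closed that gap.

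\subsection{Asymptotic version}\label{sec:asym}

For long vectors at a fixed rate, the bound~\eqref{eq:free} alone is nearly tight.

\begin{theorem}\label{thm:asym}
Fix $R\ge0$ and $k,\sigma>0$, and let $M=\lfloor2^{mR}\rfloor$. With $\delta=2^{-2R}$ and $\eps=\kappa\delta$,
\[
\eps H(1)\le\liminf_{m\to\infty}\Jo\le\limsup_{m\to\infty}\Jo\le(1+1.15\,\delta)\,\eps H(1).
\]
\end{theorem}

\begin{IEEEproof}
The lower bound follows from~\eqref{eq:free}.

\textit{Upper bound.} We use a randomly binned codebook, as in~\cite{GS}, together with the slope $\kappa$. Fix $0<\Delta<\sigma^2$, put $\Delta'=\Delta/(1+\kappa^2\Delta)$, and suppose that
\begin{equation}\label{eq:feas}
F(\Delta):=\Delta+\Delta'(\sigma^2-\Delta)>\delta\sigma^2 .
\end{equation}
Draw $\lceil(\sigma^2/\Delta)^{m/2}\rceil$ independent uniform points on the sphere of radius $\sqrt{m(\sigma^2-\Delta)}$, and put each in an independent uniform bin. The first controller finds the point $C$ nearest to $X_0$, sends its bin index, and sets $X_1=C+\kappa(X_0-C)$. The second finds the point $\widehat C$ of that bin nearest to $Y$, and outputs $\widehat C+\kappa^2\Delta'(Y-\widehat C)$.

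A spherical cap of half-angle $\alpha<\pi/2$ has normalized area $(\sin\alpha)^me^{o(m)}$. So the squared sine of the angle between $X_0$ and $C$ tends in probability to $\Delta/\sigma^2$. Consequently $|X_0-C|^2/m\to\Delta$ and $\langle C,X_0-C\rangle/m\to0$. The angle between $Y$ and $C$ then tends to the acute angle $\alpha'$ with
\[
\sin^2\alpha'=\frac{1+\kappa^2\Delta}{1+\kappa^2\Delta+\sigma^2-\Delta}=\frac{\Delta}{F(\Delta)}.
\]

Condition on $X_0$, $Z$, and the index and value of $C$. The other points are uniform outside a cap, which is smaller than a hemisphere with probability tending to one. On that event their densities are at most twice the uniform density. For small $\eta>0$, the union bound and~\eqref{eq:feas} give
\[
\Pr(\widehat C\ne C)\le\big(\delta\sigma^2\Delta^{-1}\sin^2(\alpha'+\eta)\big)^{m/2}e^{o(m)}+o(1)\to0 .
\]
The realized cost is at most a constant times $1+(|X_0|^2+|Z|^2)/m$, so it is uniformly integrable. Its mean therefore tends to
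\begin{equation}\label{eq:acost}
\kappa(1-\kappa)\Delta+\kappa^2\Delta' .
\end{equation}

\textit{Bounded ratio.} Now let $\Delta$ be the infimum of the values satisfying~\eqref{eq:feas}. By continuity, \eqref{eq:acost} still bounds $\limsup\Jo$. If no value satisfies~\eqref{eq:feas}, then $\delta=1$. In that case take $\Delta=\sigma^2$, for which~\eqref{eq:acost} is attained with $C=\widehat C=0$.

In either case $F(\Delta)=\delta\sigma^2$ and $0<\Delta\le\delta\sigma^2$. At smaller arguments~\eqref{eq:feas} fails, which gives $\Delta'\le(\delta\sigma^2-\Delta)/(\sigma^2-\Delta)\le\delta$ there. By continuity, $\Delta'\le\delta$ at the chosen $\Delta$ too.

Put $z=(1-\kappa^2)\Delta$. Then $z\le(1-\kappa^2\Delta')\Delta=\Delta'\le\delta$ and $z\le(1-\kappa^2)\delta\sigma^2$. The equation $F(\Delta)=\delta\sigma^2$ reads $\Delta'(1+\sigma^2-z)=\delta\sigma^2$. So the ratio of~\eqref{eq:acost} to $\eps H(1)$ is
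\[
\Big(1+\frac{\kappa^2z}{1+\kappa}\Big)\Big(1+\frac z{1+\sigma^2-z}\Big)
\le\Big(1+\frac{\kappa^2\delta}{1+\kappa}\Big)\big(1+(1-\kappa^2)\delta\big)
\le1+\delta+\kappa^2(1-\kappa)\delta^2 .
\]
Finally, $\kappa^2(1-\kappa)\le4/27<0.15$.
\end{IEEEproof}

\subsection{High-rate version}\label{sec:high}

We now fix $m$ and let $R$ grow, which is the regime where the scalar bounds of~\cite{GS} separate. We need Zador's theorem~\cite{Zad}, \cite[Theorem 6.2]{GL}. It provides a constant $G_m>0$, with $G_1=1/12$, that has the following property. For a density $\psi$ on $\mathbb R^m$ with a finite moment of some order above two, the least mean squared error per coordinate of an $n$-point quantizer is
\[
(G_m+o(1))\,n^{-2/m}\Big(\int\psi^{m/(m+2)}\Big)^{(m+2)/m}\qquad(n\to\infty).
\]
The last factor is $\ell^2$ for the uniform law on a cube of side $\ell$. For $\varphi_\sigma$ it is $z_m\sigma^2$, where $z_m=2\pi(1+2/m)^{(m+2)/2}$.

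A random point set has \emph{intensity} $\lambda$ if its expected number of points in each Borel set $B$ is $\int_B\lambda$. Let $\mathcal I(p)$ be the class of intensities of random $p$-separated sets. This class is convex. It contains every probability density (take a single point) and the constant $p^{-m}$ (take a uniform translate of $p\mathbb Z^m$). Define
\[
\Psi(\sigma,p)=\inf_{\lambda\in\mathcal I(p)}\int\varphi_\sigma\,\lambda^{-2/m}.
\]

\begin{theorem}\label{thm:high}
Fix $m\ge1$ and put $d=\sqrt{8L}$. Then
\[
\lim_{M\to\infty}\ \sup_{k,\sigma>0}\ \left|\frac{\Jo}{G_m\,\eps\,\Psi(\sigma,d)}-1\right|=0 .
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:high}.
\end{IEEEproof}

The next lemma is used in that proof, and it evaluates $\Psi$ in three cases. Let $\nu(T)$ be the largest size of a $1$-separated subset of a cube of side $T$. Then $\omega_m=\lim_{T\to\infty}\nu(T)/T^m$ is the number of centers per unit volume in a densest packing of balls of diameter one.

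\begin{lemma}\label{lem:psi}
The ratio $\Psi(\sigma,p)/p^2$ depends only on $\sigma/p$ and $m$. Moreover:
\begin{itemize}
\item[(a)] $\Psi(\sigma,p)\le\Psi(\sigma,ap)\le a^{m+2}\Psi(\sigma,p)$ for $a\ge1$.
\item[(b)] $\big(\int_{|x|<p/2}\varphi_\sigma^{m/(m+2)}\big)^{(m+2)/m}\le\Psi(\sigma,p)\le z_m\sigma^2$. Hence $\Psi(\sigma,p)/\sigma^2\to z_m$ as $\sigma/p\to0$.
\item[(c)] $\Psi(\sigma,p)/p^2\to\omega_m^{-2/m}$ as $\sigma/p\to\infty$.
\item[(d)] If $m=1$, then $\Psi(\sigma,p)=\big(\int_0^p\bar\varphi^{1/3}\big)^3$, where $\bar\varphi(x)=\sum_{i\in\mathbb Z}\varphi_\sigma(x+ip)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:psi}.
\end{IEEEproof}

In particular, if $m$ is fixed, $R\to\infty$ and $\sigma^2/L\to\infty$, then
\begin{equation}\label{eq:pack}
\Jo\sim8\,G_m\,\omega_m^{-2/m}\,\eps\ln(1/\eps).
\end{equation}
For $m=1$ the constant is $2/3$.

\section{Discussions and conclusions}\label{sec:disc}

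In Theorems~\ref{thm:main} and~\ref{thm:high}, the control weight and the rate enter only through $\eps$. To this accuracy, one more bit per coordinate on the external channel is worth as much as dividing $k^2/(1+k^2)$ by four.

The constant $50$ has not been optimized. For $R=0$, the numerical factors in~\cite{GPS,GWS} are smaller than the ones proved here. Theorem~\ref{thm:high} gives no speed of convergence and makes no claim of uniformity in $m$. By~\eqref{eq:pack}, evaluating it explicitly in all dimensions would require the value of $G_m\omega_m^{-2/m}$, which combines the quantization and sphere-packing constants. The finite-length problem with a noisy external channel is not covered by our results.

\appendices

\section{A Gaussian quantizer for every codebook size}\label{app:quant}

Let $D_n$ be the least mean squared error of an $n$-level quantizer for $\mathcal N(0,1)$. We show that $D_n\le4/(n+1)^2$. Using $n=\lfloor M^{1/m}\rfloor$ levels in each coordinate then gives the quantizer needed for~\eqref{eq:plain}.

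For $n=1,2,3,4$, Max's quantizers~\cite{Max} have errors at most $1$, $0.37$, $0.20$ and $0.12$, which suffice.

For $n\ge5$ we use the compander of Panter and Dite~\cite{PD}. Put $y(x)=\int_{-\infty}^x\varphi_1^{1/3}$ and $I=y(\infty)$, so that $I^3=6\sqrt3\,\pi$. The function $\chi(y)=\varphi_1(x(y))^{1/3}$ has derivative $-x(y)/3$, so it is concave. Also $dx=dy/\chi$ and $\varphi_1dx=\chi^2dy$.

Split $(0,I)$ into $n$ equal cells, and represent the cell with midpoint $y_0$ by $x(y_0)$. Bound $\chi$ below by its chord, and recall that the logarithmic mean is at least the geometric mean. This gives
\[
|x(y)-x(y_0)|\le|y-y_0|\big/\sqrt{\chi(y)\chi(y_0)} .
\]
So the cell contributes at most $\int(y-y_0)^2\chi(y)/\chi(y_0)\,dy$. Bounding $\chi$ above by its tangent at $y_0$, this is at most $(I/n)^3/12$. Therefore $(n+1)^2D_n\le\frac{\sqrt3\pi}2(1+1/n)^2<4$ for $n\ge5$.

\section{Proof of Lemma~\ref{lem:psi}}\label{app:psi}

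Dilating the random set gives $\Psi(a\sigma,ap)=a^2\Psi(\sigma,p)$.

(a) The first inequality holds because $\mathcal I(ap)\subset\mathcal I(p)$. For the second, write $\Psi(\sigma,ap)=a^2\Psi(\sigma/a,p)$ and use $\varphi_{\sigma/a}\le a^m\varphi_\sigma$.

(b) Every $\lambda\in\mathcal I(p)$ has integral at most $1$ over an open ball of radius $p/2$. H\"older's inequality then gives the lower bound. For the upper bound, take the probability density proportional to $\varphi_\sigma^{m/(m+2)}$.

(c) Let $p=1$. Repeat an optimal configuration in a cube of side $T$ with period $T+1$, and translate it uniformly. The intensity is the constant $\nu(T)/(T+1)^m$, and letting $T\to\infty$ gives $\Psi\le\omega_m^{-2/m}$. Conversely, tile space by cubes $K$ of side $T$. Jensen's inequality on each cube gives
\[
\Psi(\sigma,1)\ge(\nu(T)/T^m)^{-2/m}\sum_KT^m\inf_K\varphi_\sigma .
\]
The sum tends to $1$ as $\sigma\to\infty$. Now let $T\to\infty$.

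(d) For the upper bound, take the set $U+p\mathbb Z$, where $U\in[0,p)$ has density proportional to $\bar\varphi^{1/3}$. For the lower bound, let $\Phi(x)=\sum_{i\ge0}\varphi_\sigma(x-ip)/\bar\varphi(x)$. In the expression
\[
\frac{\Phi(x)}{1-\Phi(x)}=\frac{\sum_{i\ge0}\varphi_\sigma(x-ip)/\varphi_\sigma(x)}{\sum_{i\ge1}\varphi_\sigma(x+ip)/\varphi_\sigma(x)},
\]
the numerator increases from $1$ to $\infty$ and the denominator decreases from $\infty$ to $0$. So $\Phi$ is the distribution function of a random variable $T$. Since $\Pr(T\le x<T+p)=\Phi(x)-\Phi(x-p)=\varphi_\sigma(x)/\bar\varphi(x)$,
\[
\int\varphi_\sigma\lambda^{-2}=\E\int_T^{T+p}\bar\varphi\,\lambda^{-2}\ge\Big(\int_0^p\bar\varphi^{1/3}\Big)^3 .
\]
The last step uses H\"older's inequality and $\int_T^{T+p}\lambda\le1$.

\section{Proof of Theorem~\ref{thm:high}}\label{app:high}

Fix a small $\zeta>0$. Constants in $O(\cdot)$ depend only on $m$. The terms $o(1)$ and the phrase ``for large $M$'' may depend on $m$ and $\zeta$, but not on $k$ or $\sigma$. Note that $L\ge\frac2m\ln M\to\infty$.

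By Lemma~\ref{lem:psi}(b), choose $A=A(m,\zeta)$ with $\Psi(\sigma,A\sigma)\ge(1-\zeta)z_m\sigma^2$. Put $p=\min\{d,A\sigma\}$. Parts (a)--(c) of the lemma give a constant $a_0=a_0(m,\zeta)>0$ such that
\[
(1-\zeta)\Psi(\sigma,d)\le\Psi(\sigma,p)\le\Psi(\sigma,d),\qquad\Psi(\sigma,p)\ge a_0p^2 .
\]

Tile $\mathbb R^m$ by cubes of side $\ell=\eta p$. Let $\Omega$ be the union of the cubes that meet the ball $\{|x|\le A'\sigma\}$. Since $p\le A\sigma$, we can choose $A'$ and then $\eta$, both depending only on $m$ and $\zeta$, so that:
\begin{itemize}
\item $\Pr(X_0\notin\Omega)\le a_0\zeta^3$;
\item each cube has diameter at most $\zeta p$;
\item $\sup_K\varphi_\sigma\le(1+\zeta)\inf_K\varphi_\sigma$ for each cube $K\subset\Omega$.
\end{itemize}

\smallskip\noindent\textit{Lower bound}

\textbf{Extracting bins from a strategy.} Put $r_0=\sqrt m\,p\,(\zeta M)^{-1/m}$ and $t=\kappa r_0^2\le8m\zeta^{-2}Le^{-L}$. Call $x$ \emph{cheap} if $c(x)\le t$. Choose $s_0=s_0(m,\zeta)>0$ so that $\psi(y)=\inf_{|v|\le s_0}\varphi_1(y-v)$ has integral at least $1-\zeta$. Put $s_1=(1-\zeta)d$.

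Since $s_1^2q(s_1)=e^{-(1-\zeta)^2L+O(\ln L)}$, Lemma~\ref{lem:two} applies for large $M$. For cheap $x,x'$ with the same message, $|f(x)-f(x')|$ is therefore less than $s_0$ or greater than $s_1$. As $s_1>2s_0$ for large $M$, the first alternative is an equivalence relation on the cheap points with a given message.

For each class pick a member $x_*$. Define the \emph{center} $a$ of the class as the mean of $g(y,w(x_*))$ under the density proportional to $\psi(y-f(x_*))$. This mean exists because $j(x_*)<\infty$. For every $x$ in the class,
\[
j(x)\ge\int|f(x)-g(y,w(x_*))|^2\,\psi(y-f(x_*))\,dy\ge(1-\zeta)|f(x)-a|^2 .
\]
By~\eqref{eq:cs}, $c(x)\ge(1-\zeta)\kappa|x-a|^2$. Also $|f(x_*)-a|^2\le t/(1-\zeta)=o(1)$. So for large $M$, the centers belonging to one message are $(1-2\zeta)d$-separated. Let $n_K\le M$ be the number of centers in the cube $K$, counted over all messages.

\textbf{Local quantization error.} Add to each cube of $\Omega$ a regular grid of $n_0=\lfloor\eta(\zeta M)^{1/m}\rfloor^m$ points. For large $M$, every point of the cube is within $r_0$ of its grid. Let $\mathcal S$ consist of all centers and grid points. Then
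\[
c(x)\ge(1-\zeta)\,\kappa\,\dist(x,\mathcal S)^2\qquad(x\in\Omega).
\]
This was shown above for cheap $x$, and otherwise $c(x)>\kappa r_0^2$.

In a cube $K\subset\Omega$, the distances to $\mathcal S$ and to $\mathcal S\cap K$ are both at most $r_0$. They agree except within $r_0$ of the boundary, which is a set of volume $o(\ell^m)$. Since $n_0\to\infty$ and $n_K+n_0\le2M$, Zador's theorem gives
\begin{equation}\label{eq:cube}
\frac1m\int_K\dist(x,\mathcal S)^2dx\ge(G_m-o(1))\,\ell^{m+2}(n_K+n_0)^{-2/m}.
\end{equation}

\textbf{Building an intensity.} With probability $1/(1+\zeta)$, pick a message uniformly and move each of its centers to a uniform point of the cube containing it. Otherwise take a uniform translate of $p\mathbb Z^m$. The resulting random set is $(1-4\zeta)p$-separated. Its intensity on a cube $K$ is
\[
\lambda=\frac1{1+\zeta}\Big(\frac{n_K}{M\ell^m}+\frac\zeta{p^m}\Big)\ge\frac{n_K+n_0}{(1+\zeta)M\ell^m}.
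\]
Multiply~\eqref{eq:cube} by $\inf_K\varphi_\sigma$ and sum over $K\subset\Omega$. For large $M$ this gives
\[
J\ge(1-O(\zeta))\,G_m\eps\int_\Omega\varphi_\sigma\lambda^{-2/m}.
\]
The same integral over the complement of $\Omega$ is at most $(2/\zeta)^2p^2a_0\zeta^3\le4\zeta\Psi(\sigma,p)$. The integral over $\mathbb R^m$ is at least $\Psi(\sigma,(1-4\zeta)p)$. By Lemma~\ref{lem:psi}(a), every strategy therefore has
\[
J\ge(1-O(\zeta))\,G_m\eps\,\Psi(\sigma,d).
\]

\smallskip\noindent\textit{Upper bound}

\textit{Case 1}: $p<d$. Use an optimal $M$-point quantizer for $X_0$, with single-point bins. Its cost is $(G_m+o(1))\eps z_m\sigma^2$. By the choice of $A$, this is at most $(1+O(\zeta))G_m\eps\Psi(\sigma,d)$ for large $M$.

\textit{Case 2}: $p=d$. Put $d'=(1+5\zeta)d$. By Lemma~\ref{lem:psi}(a) and the convexity of $\mathcal I(d')$, there is $\lambda\in\mathcal I(d')$ with
\[
\lambda\ge\zeta(d')^{-m},\qquad\int\varphi_\sigma\lambda^{-2/m}\le(1+O(\zeta))\Psi(\sigma,d).
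\]
Let the first $M_1=\lfloor(1-\zeta)M\rfloor$ bins be independent copies of a random $d'$-separated set with intensity $\lambda$. Their total number of points $n_K$ in a cube $K$ is binomial, with success probability $\int_K\lambda\ge\zeta(\eta/2)^m$. Call $K\subset\Omega$ \emph{filled} if $n_K\ge(1-\zeta)M_1\int_K\lambda$. By Chebyshev's inequality, each cube of $\Omega$ is filled with probability $1-o(1)$.

In every filled cube, move the $n_K$ points to an optimal quantizer for the uniform law on that cube, keeping their bin labels. If $X_0$ lies in a filled cube, let $C$ be the nearest of that cube's points. By Zador's theorem and Jensen's inequality, a cube $K\subset\Omega$ contributes in this way at most
\[
(1+O(\zeta))\,G_m\delta\,\ell^m\,\sup_K\varphi_\sigma\cdot\Big(\ell^{-m}\!\int_K\lambda\Big)^{-2/m}
\le(1+O(\zeta))\,G_m\delta\int_K\varphi_\sigma\lambda^{-2/m}
\]
to $\frac1m\E|X_0-C|^2$.

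With probability at most $a_0\zeta^3+o(1)$, the state lies in no filled cube. For this event, put $n=\lfloor(\zeta M)^{1/m}\rfloor$ and let $C$ be the nearest point of $(d'/n)\mathbb Z^m$. The $n^m$ cosets of $d'\mathbb Z^m$ in this lattice serve as additional bins. The squared error is $O(\zeta^{-2}\delta d^2)$, so the event contributes $O(\zeta)\,\delta\,\Psi(\sigma,d)$ for large $M$.

After the moves, every bin is $(1+3\zeta)d$-separated. For large $M$ we always have $|X_1-C|\le\zeta d$. Apply~\eqref{eq:bin} with $r=(1+3\zeta)d/2$. The event $|Y-C|\ge r$ forces $|Z|\ge(1+\zeta)d/2$, so the last term of~\eqref{eq:bin} is at most $e^{-(1+\zeta)^2L+O(\ln L)}=o(\eps)$. This is negligible because $\Psi(\sigma,d)\ge a_0d^2$. Hence, for large $M$,
\[
\Jo\le(1+O(\zeta))\,G_m\eps\,\Psi(\sigma,d).
\]
Since $\zeta$ was arbitrary, the theorem follows.

\end{document}
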